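# A Sharp Attention Threshold for the Phase Diagrams of the One-Dimensional Non-Hermitian Model of Conscious Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubashevskiy and Lubashevsky identify conscious access with a growing bound state of the operator $(A+ic)\partial_x^2+(A-ic)UV(x)$. Here $A$ is the attention degree, $U$ the landscape depth, and $c$ the strength of broadcasting. For the Pöschl–Teller well they find one threshold in depth and one in attention. We ask how much of this picture survives for an arbitrary smooth, nonnegative, compactly supported profile $V$ on the line, with several wells allowed. The answer changes exactly at $A=\sqrt3\,c$. For $A\le\sqrt3\,c$, access and its absence can be prescribed on two disjoint compact sets of parameters if and only if the set of absence encloses no point of the set of access. For $A>\sqrt3\,c$ this fails: every nonzero profile gives access at some depth within an explicit, shape-independent factor of any given depth. As $A$ decreases to $\sqrt3\,c$, the best such factor diverges, and it lies between two powers of the inverse distance to the threshold.

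**Keywords:** Global neuronal workspace; Non-Hermitian Schrödinger operator; Bound states; Phase diagram; Complex harmonic oscillator

## 1. Introduction

The Global Neuronal Workspace (GNW) theory [1] makes conscious access depend on stimulus strength and on top-down attention. It distinguishes three kinds of processing [2]:

- *subliminal*, when the stimulus is too weak at every level of attention;
- *preconscious*, when it is strong enough but unattended;
- *conscious*, when it is both strong and attended.

Lubashevskiy and Lubashevsky [3], building on [4], obtained this taxonomy from a non-Hermitian evolution equation. For a Pöschl–Teller well on the line, their phase diagram has a single stability boundary, which starts at zero depth at $c/A=1/\sqrt3$. The landscape is meant to be produced by early sensory processing, so its shape is not under control. It is therefore natural to ask which features of the diagram hold for every shape.

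In the Hermitian case every attractive well on the line binds [5]. The closest result for complex coupling is the weak-coupling theorem of Behrndt, Holzmann, Siegl and Weber [6]. It implies that $1/\sqrt3$ separates access from its absence as $U\to0$ for each fixed shape, but only over a range of depths that depends on the shape. Enclosures such as that of Abramov, Aslanyan and Davies [7] are uniform in the shape, but do not produce eigenvalues. Bögli [8] and Cuenin [9] place eigenvalues of a single operator by choosing a complex potential freely. Here only a nonnegative function may be chosen, and it must control a two-parameter family of operators.

The aim of this paper is to show that $A=\sqrt3\,c$ is an exact dividing line. Up to this value we characterize the phase diagrams on compact parameter sets. Above it we prove a lower bound on the growth rate that holds for all shapes and invalidates that characterization.

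The construction starts from the parabola $V=x^2$. Its eigenvalues $-i(2n+1)|A+ic|\sqrt U$ are purely imaginary at every depth and attention degree, so a small deformation decides the whole diagram. The difficulty is that the higher eigenvalues of the complex oscillator are extremely sensitive to perturbations [10, 11], and none of them may start to grow when the parabola is cut off. We borrow three ideas: complex scaling combined with numerical ranges [7], wide separation of wells [8], and the subharmonic dependence of spectra on a holomorphic parameter [12].

## 2. Model Description

### 2.1. General structure

A *profile* is a nonzero function $V\in C_c^\infty(\mathbb R)$ with $V\ge0$. The landscape is $\Omega=-UV$. As in the dimensionless model of [3], the normalized cloud function $\Psi\in L^2(\mathbb R)$ obeys

$$
\partial_t\Psi=\hat{\mathcal F}\Psi-\langle\Psi|\hat{\mathcal F}|\Psi\rangle\Psi,\qquad
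\hat{\mathcal F}=(A+ic)\partial_x^2+(A-ic)UV, \tag{1}
$$

with constants $A,c,U>0$. Put $g=c/A$. Following the stability criterion of [3], we call $V$

- *active* at $(U,g)$ if $\hat{\mathcal F}$ has an eigenvalue with $\operatorname{Re}E>0$;
- *silent* at $(U,g)$ if it has no eigenvalue with $\operatorname{Re}E\ge0$.

The rescaling $V\to s^2V(sx)$ preserves both properties, so one may always arrange $\max V=1$.

These terms describe the dynamics. Up to a phase, $\Psi(t)$ is the normalization of $e^{t\hat{\mathcal F}}\Psi(0)$. The semigroup is analytic, and the essential spectrum of $\hat{\mathcal F}$ is $-(A+ic)[0,\infty)$.

In the active case, the rightmost eigenvalues have a finite-dimensional spectral subspace of localized functions. Every solution with a nonzero component in that subspace approaches it.

In the silent case, let $E$ be any eigenvalue. Since $\|e^{t\hat{\mathcal F}}\|\ge1$, the uniform boundedness principle gives a function $\Phi$ for which $e^{-t\operatorname{Re}E/2}\|e^{t\hat{\mathcal F}}\Phi\|$ is unbounded. An arbitrarily small admixture of $\Phi$ overwhelms the eigenfunction, so every bound state is unstable.

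### 2.2. $\Psi$-dynamics in a landscape of general shape

Let $\mathcal Q=\{(U,g):U,g>0\}$. For compact $K\subset\mathcal Q$, let $\widehat K$ be $K$ with its holes filled, that is, the union of $K$ and those components of $\mathcal Q\setminus K$ that are relatively compact in $\mathcal Q$. There are two regimes.

**I. Limited attention, $A\le\sqrt3\,c$.**

**Theorem 1.** *Let $K_+,K_-\subset\mathcal Q$ be nonempty compact sets, with $g\ge1/\sqrt3$ on $K_-$. A profile that is active on $K_+$ and silent on $K_-$ exists if and only if $K_+\cap\widehat K_-=\varnothing$.*

Thus any assignment of access and silence to finitely many points with $g\ge1/\sqrt3$ is produced by one profile. Access can switch on and off arbitrarily often as attention or depth increases. A weak, barely attended stimulus can be conscious while a prescribed compact rectangle of stronger, better attended ones is not.

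The subliminal regime of [3] exists only for $c>1/\sqrt3$. In that case every admissible attention degree $0<A\le1$ falls under Theorem 1.

**II. Strong attention, $A>\sqrt3\,c$.**

Define

$$
\Delta=\frac\pi4-\frac32\arctan g,\qquad
\kappa_0(U)^2=\sup_{\|\psi\|=1}\int\big(UV|\psi|^2-|\psi'|^2\big)\,dx .
$$

Then $\Delta>0$ exactly when $g<1/\sqrt3$. The number $A\kappa_0(U)^2>0$ is the growth rate in the absence of broadcasting.

Let $\Lambda(g)$ be the supremum of the ratios $U_2/U_1$ for which some profile is silent on $[U_1,U_2]\times\{g\}$. Put $\Lambda(g)=1$ if there is no such profile.

**Theorem 2.** *Let $0<g<1/\sqrt3$.*

*(a) For every profile and every $U_0>0$ there is a depth $U$ with*

$$
\frac{\sin^2\Delta}{50}\le\frac U{U_0}\le\frac{20}{\sin\Delta}
$$

*at which $\hat{\mathcal F}$ has an eigenvalue with $\operatorname{Re}E\ge\frac1{25}A\kappa_0(U_0)^2\sin^2\Delta$. In particular, $\Lambda(g)\le1000/\sin^3\Delta$.*

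*(b) If $\Delta$ is sufficiently small, then $\Lambda(g)\ge\Delta^{-1/6}$.*

A segment has no holes. Part (a) therefore shows that $1/\sqrt3$ cannot be replaced in Theorem 1 by any smaller number.

## 3. Analytical Results and Discussion

### 3.1. Roots, reflection coefficients, and the maximum principle

Put $\theta=\arctan g$, $\gamma=Ue^{2i\theta}$ and $\beta=\pi/4+\theta/2$, so that $\Delta=\beta-2\theta$. The complex conjugate of the eigenvalue equation is

$$
\psi''=(\kappa^2-\gamma V)\psi,\qquad \bar E=(A-ic)\kappa^2. \tag{2}
$$

We call $\kappa$ a *root* if $\operatorname{Re}\kappa>0$ and (2) has a nonzero solution in $L^2$. For a normalized solution,

$$
\kappa^2+\|\psi'\|^2=\gamma\int V|\psi|^2, \tag{3}
$$

so $\arg\kappa\ge\theta$. We also use the variables

$$
\varphi=\frac\pi2-\beta,\qquad \xi=U^{-1/4}e^{i\varphi},\qquad \sigma=\xi^2\kappa^2 .
$$

Here $\xi^{-4}=-\gamma$, and $\xi$ identifies $\mathcal Q$ with the sector $0<\arg\xi<\pi/4$. A direct calculation gives

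$$
\frac{\operatorname{Re}E}{|A+ic|}=|\kappa|^2\sin2(\beta-\arg\kappa)=\sqrt U\,\operatorname{Im}\sigma. \tag{4}
$$

Activity therefore means that some root has $\arg\kappa<\beta$. Silence means that no root lies in

$$
\Sigma=\{0\}\cup\{\theta\le\arg\kappa\le\beta\}.
$$

For nonzero $\kappa\in\Sigma$ we have $\pi/2<\arg\sigma\le\pi$. Constants $C$ below are uniform on the compact parameter set in question. In particular, $|\kappa|\le C\operatorname{Re}\kappa$ on $\Sigma$.

Let $\psi_-$ solve (2) and equal $e^{\kappa x}$ to the left of the support of $V$. To the right of the support, put $J(\kappa,\gamma)=e^{-\kappa x}(\kappa\psi_-+\psi_-')$. This *characteristic function* is entire, and its zeros with $\operatorname{Re}\kappa>0$ are the roots. They satisfy [7]

$$
|\kappa|\le\tfrac12|\gamma|\int V. \tag{5}
$$

For nonreal $\gamma$ we have $J(0,\gamma)\ne0$, since otherwise $\int|\psi_-'|^2=\gamma\int V|\psi_-|^2$.

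We use the following *persistence principle*. Suppose that characteristic functions converge locally uniformly in $(\kappa,\gamma)$.

- Activity of the limit on a compact set passes to all late members of the sequence, by Hurwitz's theorem.
- So does the absence of zeros in $\Sigma$, provided that the zeros of the sequence in $\Sigma$ stay bounded.

The next lemma supplies such bounds.

**Lemma 1.** *Consider a sequence of nonzero solutions of $u''=(k^2+f)u$ on intervals $[0,T]$, where all the data may vary. Assume that $k\ne0$, $\operatorname{Re}k\ge0$ and $\int_0^T(|k'|+|f|)/|k|\to0$. Put $r=(ku-u')/(ku+u')$. If $r(0)$ is bounded, then*

$$
|r(T)|\le|r(0)|\,e^{-2\int_0^T\operatorname{Re}k}+o(1).
$$

*The same holds for $1/r$ with the endpoints interchanged.*

*Proof.* We have

$$
r'=-2kr+\frac{k'}{2k}(1-r^2)-\frac f{2k}(1+r)^2 .
$$

As long as $|r|\le|r(0)|+1$, variation of constants gives the estimate on the interval traversed. Hence this level is not reached, and the estimate holds up to $T$. Reversing the variable gives the last assertion. ∎

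Take $k=\kappa$ and potentials that are uniformly bounded on a fixed interval. The lemma then gives:

> (R) If $r$ is bounded at the left end and $1/r$ is bounded at the right end, then $\kappa\in\Sigma$ stays bounded.

**Lemma 2.** *Let $h(\kappa,\gamma)$ be the real part of a holomorphic function. Suppose that $h=0$ at a zero $(\kappa_1,\gamma_1)$ of $J$, and that $h\le0$ at all nearby zeros. Then for every $\gamma$ near $\gamma_1$ there is a zero $\kappa$ near $\kappa_1$ with $h=0$.*

*Proof.* By the argument principle, the sum of $h$ over the zeros near $\kappa_1$, counted with multiplicity, is harmonic in $\gamma$. It is nonpositive and vanishes at $\gamma_1$, so it vanishes identically. ∎

*Necessity in Theorem 1.* Clearly $K_+\cap K_-=\varnothing$. Suppose that a profile is silent on $K_-$ and active somewhere in a hole $G$ of $K_-$. By (5), $\operatorname{Im}\sigma$ attains a positive maximum over the parameters in $\overline G$ and their roots in $\Sigma$. The set of maximizing parameters is compact and avoids $\partial G\subset K_-$. By Lemma 2 it is also open, which is impossible. ∎

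### 3.2. Bound states under strong attention

*Proof of Theorem 2(a).* Multiplying $V$ by $U_0$, we may assume that $U_0=1$.

The root $\kappa_0(U)$ of the Hermitian problem is simple, so it continues holomorphically to nearby complex $\gamma$. By its definition, $\kappa_0(U)/\sqrt U$ is nondecreasing. By the Birman–Schwinger principle, $2\kappa_0/U$ is the norm of the operator with nonnegative kernel $\sqrt{V(x)}\,e^{-\kappa_0|x-y|}\sqrt{V(y)}$. This norm is nonincreasing in $U$, so

$$
U\kappa_0'(U)\le\kappa_0(U). \tag{6}
$$

Keep $\theta<\pi/6$ and $\beta<\pi/3$ fixed. Let $\gamma=Ue^{i\alpha}$ range over the sector $0\le\alpha\le2\theta$, and define

$$
\ell(\kappa)=|\kappa|\sin(\beta-\arg\kappa),
$$

$$
B(\gamma)=U\sin(2\theta-\alpha)+\frac{\sin\Delta}3\big(1+U^2\cos(2\alpha-2\theta)\big).
$$

Both functions are harmonic, and $B\ge\frac13(1+U^2/2)\sin\Delta$ in the sector.

If a root has $\ell(\kappa)>0$, then $0\le\arg\kappa^2\le2\pi/3$. In that case (3) gives $|\kappa|^2+\|\psi'\|^2\le2U\int V|\psi|^2$. Consequently,

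$$
\ell(\kappa)\le\kappa_0(2U)\le\kappa_0(1)\max\big(2U,\sqrt{2U}\big). \tag{7}
$$

It follows that $\ell(\kappa)/B(\gamma)$ attains a maximum $m$ over the sector and the corresponding roots. Since $B(1)\le\frac53\sin\beta$, we have $m\ge\frac35\kappa_0(1)$.

Suppose that the maximum is attained on the edge $\alpha=0$. The maximizing root is then $\kappa_0(U)$. At this point the function $h=\ell(\kappa_0(\gamma))-mB$ satisfies

$$
h=0,\qquad \partial_Uh=0,\qquad \partial_\alpha h\le0 .
$$

The first two relations and (6) give $U\partial_UB\le B$. This reads $U^2\cos2\theta\le1$, so $U\le\sqrt2$.

On the edge, the operator $\sin\beta\,\partial_\alpha+\cos\beta\,U\partial_U$ annihilates $\ell(\kappa_0(\gamma))$, because $\kappa_0$ is real there. Applying it to $h$ yields

$$
0\ge mU\sin\Delta\,\Big(1-\frac23U\cos\Delta\Big)>0,
$$

a contradiction.

The set of maximizing $\gamma$ is compact. By Lemma 2 it cannot lie entirely in the interior of the sector, so it meets the edge $\alpha=2\theta$. There we obtain a root with

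$$
\ell(\kappa)\ge\tfrac15\kappa_0(1)\,(1+U^2/2)\sin\Delta .
$$

Comparison with (7) gives the stated range of $U$. Finally, (4) gives $\operatorname{Re}E\ge A\,\ell(\kappa)^2$. ∎

### 3.3. Long intervals of silence

At $g=1/\sqrt3$, a point-like well is marginal at every depth. A faint background that vanishes cubically at the well tips it into silence.

**Lemma 3.** *Fix $g_1>1/\sqrt3$. For every sufficiently large $L$ there is a profile that is silent whenever $1\le U\le L$, $g\le g_1$ and $\Delta\le L^{-6}$.*

*Proof.* First let $V$ be the measure with point masses $s=\log^2L$ at $0$ and $1$ and density $\chi/L$ between them, where $\chi=x^3(1-x)^3$. Its characteristic function is defined as before and does not vanish at $\kappa=0$.

Suppose that, along a sequence $L\to\infty$, there is a root $\kappa\in\Sigma$ for some admissible parameters. The eigenfunction is even or odd about $1/2$, and $\psi'(0+)=(\kappa-\gamma s)\psi(0)$.

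If $\kappa$ stays bounded, normalize $\psi'(0+)=1$. A subsequence converges to a Dirichlet eigenfunction on $(0,1)$ with potential $U'\chi$, where $0\le U'\le1$. For this function,

$$
\operatorname{Re}(e^{-i\theta}\kappa^2)\|\psi\|^2=\cos\theta\int_0^1\big(U'\chi|\psi|^2-|\psi'|^2\big)<0 .
$$

This is incompatible with $\kappa\in\Sigma$.

Hence $|\kappa|\to\infty$. With the normalization $\gamma s\psi(0)=1$, we have on $[0,1]$

$$
2\kappa\psi(x)=e^{-\kappa x}\pm e^{-\kappa(1-x)}+\frac\gamma L\int_0^1e^{-\kappa|x-y|}\chi(y)\psi(y)\,dy .
$$

The last term is uniformly $O(|\kappa|^{-1})$. Substitute the formula into itself at $x=0$, using $\int_0^1|e^{-\kappa y}|\chi\,dy=O(|\kappa|^{-4})$. This gives $2\kappa=\gamma s(1+\rho)$, where

$$
\rho=\frac{6\gamma}{L(2\kappa)^5}\big(1+O(|\kappa|^{-1})\big)+O(e^{-\operatorname{Re}\kappa}).
$$

Thus $\rho\to0$ and $2\kappa\sim\gamma s$. Since $s=\log^2L$ and $U\ge1$, the exponential term is negligible, and

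$$
\rho=\frac{6+o(1)}{Ls^5\gamma^4}.
$$

The condition $\kappa\in\Sigma$ requires $\arg(1+\rho)\le\Delta\le L^{-6}$. Therefore $\Delta\to0$, that is, $\arg\gamma\to\pi/3$. But then $\arg\rho\to2\pi/3$, and eventually

$$
\arg(1+\rho)\ge5(Ls)^{-5}>L^{-6},
$$

a contradiction.

Finally, fix $L$ and mollify the measure. The Volterra equation for $\psi_-$ shows that the characteristic functions converge locally uniformly, and (5) bounds the roots. Silence therefore persists. ∎

The choice $L=\Delta^{-1/6}$ proves Theorem 2(b). Multiplying the profile by a constant shifts the range of depths. Hence *every compact subset of $\{g\ge1/\sqrt3\}$ admits a silent profile*.

### 3.4. Combination of landscapes

For a profile supported in $x<0$, let $r(\kappa)=(\kappa\psi_--\psi_-')/(\kappa\psi_-+\psi_-')$ at $x=0$. This function is holomorphic near $\kappa=0$, and $r(0)=-1$. If the profile is silent on $K_-$, then for those parameters $r$ has no pole in $\Sigma$, and $r\to0$ at infinity by Lemma 1. Hence

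$$
|r(\kappa)|\le C,\qquad |r(\kappa)|\le1+C|\kappa|\qquad(\kappa\in\Sigma,\ \xi\in K_-). \tag{8}
$$

**Lemma 4.** *Let two profiles be silent on $K_-$ and active on compact sets $K_1$ and $K_2$, respectively. Placed far enough apart, they form a profile that is silent on $K_-$ and active on $K_1\cup K_2$.*

*Proof.* Put the first profile in $x<0$ and the second in $x>D$. Let $r_1,r_2$ be their reflection coefficients, seen from the gap. The equation for the roots is $r_1r_2e^{-2\kappa D}=1$, with denominators cleared. By (8), for $\xi\in K_-$ and large $D$ it has no nonzero solution in $\Sigma$.

In $\operatorname{Re}\kappa>0$, the cleared equation converges to $J_1J_2=0$. Activity therefore persists. ∎

### 3.5. A cavity with a prescribed phase boundary

A *cavity* is a continuous function $V\ge0$ on a bounded interval $(a,b)$, possibly unbounded at the ends. Its eigenfunctions are the solutions of (2) in $H_0^1(a,b)$ with finite energy $\int(|\psi'|^2+V|\psi|^2)$. Cutting off near the ends, with the help of Hardy's inequality, justifies integration by parts. Thus (3), (4) and the terms *active* and *silent* carry over.

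**Proposition 5.** *Let $K_\pm\subset\mathcal Q$ be compact. Let $R$ be a nonconstant real polynomial with positive leading coefficient, such that $\operatorname{Im}R(\xi)>0$ on $K_-$ and $\operatorname{Im}R(\xi)<0$ on $K_+$. Then some cavity is silent on $K_-$ and active on $K_+$. Near each endpoint it has the form $d^{-6}h(d)$, where $d$ is the distance to the endpoint, $h$ is holomorphic near $0$, and $h(0)>0$.*

*Proof.* Put $K=K_+\cup K_-$.

**Step 1: the deformation.** Let $u_0>0$ be the decaying solution of $u''=\tau^2u$ on $\tau\ge0$ with $u_0'(0)=-1$. Its moments $\int\tau^{j+2}u_0^2\,d\tau$ are positive. Dividing the coefficients of $R$ by them gives a real polynomial $P$ with

$$
\int_0^\infty\tau^2P(\xi\tau)u_0^2\,d\tau=R(\xi).
$$

Put $p(y)=P\big(y/(1+\mu y)\big)$. Fix $\mu>0$ so small that $P'(1/\mu)>0$ and the imaginary part of

$$
I(\xi)=\int_0^\infty\tau^2p(\xi\tau)u_0^2\,d\tau
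$$

has the same sign on $K$ as that of $R$.

The function $p$ is bounded for $\operatorname{Re}y\ge0$. At infinity,

$$
p(y)=P(1/\mu)-\frac{P'(1/\mu)}{\mu^2y}+O(y^{-2}).
$$

Hence there is $T_0$ such that $\operatorname{Im}p(\xi\tau)>0$ for $\tau\ge T_0$ and $\xi\in K$.

**Step 2: half-cavities.** For $\delta>0$ and small $\varepsilon\ge0$, define

$$
V_{\delta,\varepsilon}(x)=(1+\delta y)^4y^2\big(1+\varepsilon p(y)\big),\qquad y=\frac x{1-\delta x},\qquad 0\le x<\frac1\delta .
$$

This function is nonnegative and has the required form at $x=1/\delta$. Substituting $\psi=u/(1+\delta y)$ and then $y=\xi\tau$ turns (2) into

$$
u_{\tau\tau}=Qu,\qquad Q=\frac\sigma{(1+\delta\xi\tau)^4}+\tau^2\big(1+\varepsilon p(\xi\tau)\big). \tag{9}
$$

In the variable $y$, infinity is an irregular singular point of rank two with distinct leading exponents. In any sector of opening less than $\pi/2$, the two formal solutions are therefore the asymptotic expansions of true solutions [13, Theorem 12.3]. They behave as

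$$
\exp\Big(\pm\tfrac12\xi^{-2}\sqrt{1+\varepsilon p(\infty)}\;y^2+O(y)\Big).
$$

We have $\operatorname{Re}(\xi^{-2}y^2)>0$ throughout $0\le\arg y\le\varphi$. Thus the finite-energy solution is also the solution that decays as $\tau\to+\infty$.

For this solution put $M_{\delta,\varepsilon}(\sigma)=-u_\tau(0)/u(0)$, allowing the value $\infty$. Then

$$
-\xi\,\psi'(0)/\psi(0)=M_{\delta,\varepsilon}(\sigma)+\delta\xi. \tag{10}
$$

We need three properties of $M$.

*(i) A half-plane condition.* Let $\Pi_\vartheta$ denote the closed half-plane $\vartheta-\pi\le\arg z\le\vartheta$. Suppose that $\vartheta=\arg\sigma\in[\pi/2,\pi]$. Then $\Pi_\vartheta$ contains the first quadrant. Since $4\varphi<\pi$, it also contains the first term of $Q$. Therefore

$$
-\bar u u_\tau(\tau)=\int_\tau^\infty\big(|u_\tau|^2+Q|u|^2\big)\in\Pi_\vartheta. \tag{11}
$$

This holds for all $\tau\ge0$ if $\varepsilon=0$, and for $\tau\ge T_0$ if $\varepsilon$ is small.

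We apply Lemma 1 to (9) with $k=\sqrt\sigma\,(1+\delta\xi\tau)^{-2}$. The angular distance from $-\sqrt\sigma$ to $\Pi_\vartheta$ is at least $\pi/4$. Hence (11) bounds $1/r$ wherever $\delta\tau$ is small.

*(ii) Expansions.* Put $N=1/M$, and define it by (9) for $\delta=0$ as well. For $\sigma$ near $0$ or $-3$ and small $\delta,\varepsilon\ge0$, the function $N$ is jointly continuous in all parameters and holomorphic in $\sigma$. Uniformly on $K$,

$$
\begin{aligned}
N_{0,\varepsilon}(0)&=u_0(0)-\varepsilon I(\xi)+O(\varepsilon^2),\\
N_{\delta,0}(\sigma)&=-\tfrac{\sqrt\pi}4(\sigma+3)+O\big(|\sigma+3|^2+\delta\big).
\end{aligned} \tag{12}
$$

To see this, work in the space $X=\{u:u_\tau,\ \tau u\in L^2(0,\infty)\}$. Then $N=u(0)$, where $u\in X$ solves

$$
\int_0^\infty(u_\tau v_\tau+Quv)=v(0)\qquad\text{for all }v\in X.
$$

The operator $X\to X^*$ on the left depends continuously in norm on the parameters and affinely on $\sigma$ and $\varepsilon$. The contribution of $\delta$ is $O(\delta)$, because $|(1+\delta\xi\tau)^{-4}-1|\le4\delta|\xi|\tau$.

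At $\delta=\varepsilon=0$ this operator is invertible unless $-\sigma$ is a Neumann eigenvalue $1,5,9,\dots$ of the oscillator. A perturbation $Q_1$ of $Q$ changes $N$ to first order by $-\int Q_1u^2$. At $\sigma=0$ we have $u=u_0$, and at $\sigma=-3$ we have $u=-\tau e^{-\tau^2/2}$. This gives (12).

*(iii) Separation from $-\sqrt\sigma$.* There is $\varepsilon_0>0$ such that

$$
\big|1+M_{\delta,\varepsilon}(\sigma)/\sqrt\sigma\big|\ge\varepsilon_0 \tag{13}
$$

for $0<\delta,\varepsilon\le\varepsilon_0$, $\xi\in K$, and $\sigma\neq0$ with $\pi/2\le\arg\sigma\le\pi$.

Otherwise $M/\sqrt\sigma\to-1$ along a sequence with $\delta,\varepsilon\to0$. After passing to a subsequence, there are three cases.

- If $\sigma\to0$, then $M\to1/u_0(0)$ by (ii), a contradiction.
- If $\sigma\to\infty$, then (i) and Lemma 1 on $[0,T_0]$ bound $1/r(0)=(\sqrt\sigma-M)/(\sqrt\sigma+M)$, a contradiction.
- If $\sigma$ has a finite nonzero limit, normalize $u(0)=1$ and pass to the limit on $[0,T_0]$. The limiting coefficient $\sigma+\tau^2$ lies in $\Pi_\vartheta$. Integration from $T_0$ to $0$ then gives $-\sqrt\sigma\in\Pi_\vartheta$, which is false.

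**Step 3: the cavity.** By (12), we can fix $0<\varepsilon\le\varepsilon_0$ so that $n(\xi)=N_{0,\varepsilon}(0)$ satisfies

$$
\operatorname{Re}n>0\text{ on }K,\qquad \operatorname{Im}n<0\text{ on }K_-,\qquad \operatorname{Im}n>0\text{ on }K_+ .
$$

For large $s$, put $\delta=s^{-5/4}$ and

$$
W(x)=\begin{cases}V_{\delta,0}(x),&0\le x<1/\delta,\\ s^2V_{\delta,\varepsilon}(-sx),&-1/(s\delta)<x<0.\end{cases}
$$

The steep left half acts as a mirror with a prescribed gain or loss. Write $M_+=M_{\delta,0}(\sigma)$ and $M_-=M_{\delta,\varepsilon}(\sigma/s^2)$. By (10), the eigenvalue condition is

$$
M_++sM_-+(1+s)\delta\xi=0, \tag{14}
$$

or else $M_+=M_-=\infty$.

*Activity on $K_+$.* Put $\sigma=-3+\omega/s$ and write (14) as

$$
sN_{\delta,0}(\sigma)+\big[M_-+(1+s^{-1})\delta\xi\big]^{-1}=0 .
$$

Since $s\delta\to0$, the left side tends to $n(\xi)-\sqrt\pi\,\omega/4$, uniformly for bounded $\omega$ and $\xi\in K_+$. Rouché's theorem gives a solution with $\operatorname{Im}\sigma>0$. By (4), $W$ is active.

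*Silence on $K_-$.* Suppose that eigenvalues with $\xi\in K_-$ and $\vartheta=\arg\sigma\in[\pi/2,\pi]$ exist along a sequence $s\to\infty$. We may assume that $\xi$ converges.

If $\sigma/s^2\to0$, then $M_-\to1/n(\xi)$, which lies in the open first quadrant. The last two terms of (14) then lie in the interior of $\Pi_\vartheta$. But $M_+\in\Pi_\vartheta\cup\{\infty\}$ by (11), so (14) cannot hold.

Otherwise $|\sigma|\ge s^2/C$ along a subsequence. Apply Lemma 1 to the right half on $[0,T]$, with $T=s^{1/4}$ and $f=\tau^2$. We have

$$
\int_0^T\Big|\frac{k'}k\Big|\le C\delta T\to0,\qquad
\int_0^T\Big|\frac fk\Big|\le\frac{CT^3}s\to0 .
$$

Moreover, $0\le\arg k\le\pi/2-\delta\tau/C$, so

$$
\int_0^T\operatorname{Re}k\ge\frac{s\delta T^2}C\to\infty .
$$

By (i), $1/r(T)$ is bounded. Hence $1/r(0)\to0$, that is, $M_+/\sqrt\sigma\to1$. Now (14) forces $M_-/\sqrt{\sigma/s^2}\to-1$, contrary to (13). ∎

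### 3.6. From the cavity to a smooth landscape

**Proposition 6.** *Under the assumptions of Proposition 5, suppose also that some profile is silent on $K_-$. Then some profile is silent on $K_-$ and active on $K_+$.*

*Proof.* Fix the cavity $W$ on $(a,b)$ given by Proposition 5. We make three approximations and apply the persistence principle to each.

**Step 1: characteristic functions of cavities.** Let $\kappa$ range over a bounded set and $\xi$ over $K$. Choose $a'$ close to $a$. By Poincaré's inequality, for every cavity $V$ and every finite-energy $\psi$ with $\psi(a)=0$,

$$
\operatorname{Re}\,e^{2i\varphi}\int_a^{a'}\big(|\psi'|^2+(\kappa^2-\gamma V)|\psi|^2\big)\ge\frac1C\int_a^{a'}\big(|\psi'|^2+V|\psi|^2\big).
$$

The Lax–Milgram lemma gives a unique finite-energy solution with $\psi(a)=0$ and $\psi'(a')=1$. It is holomorphic in $\kappa$, and its energy on $(a,a')$ is bounded independently of $V$. Every other finite-energy solution vanishing at $a$ is a multiple of it.

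Its Wronskian with the analogous solution at $b$ is a characteristic function. By (3), this function does not vanish for real $\kappa$.

If cavities converge locally uniformly on $(a,b)$ and the parameters converge, these solutions converge locally in $C^1$. This follows from weak compactness, Fatou's lemma and uniqueness. Hence the characteristic functions converge locally uniformly.

**Step 2: weakening the singularities.** Fix $\nu>0$ with $6\nu<\pi-4\varphi$ on $K$. Put

$$
W_j(x)=W(x)\,q_j(x-a)\,q_j(b-x),\qquad q_j(d)=\Big(\frac d{d+1/j}\Big)^{4+\nu}.
$$

Then $W_j\to W$ locally uniformly. We must bound the roots in $\Sigma$ independently of $j$.

Near $a$, write $W_j=d^{-6}q_j(d)h_j(d)$ with $d=x-a$. On a small fixed disc we have $|\arg h_j|\le\nu/5$ for large $j$. For each $j$, $W_j=O(|d|^{\nu-2})$. Therefore the Volterra equation

$$
\psi(d)=d+\int_0^d(d-z)\big(\kappa^2-\gamma W_j\big)\psi(z)\,dz
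$$

continues the finite-energy solution to the right half of the disc, with $\psi\sim d$ and $\psi'\to1$ at the origin.

Consider the ray $d=\tau e^{-i\alpha}$, where $\alpha=\varphi+\nu<\pi/4$. On it $\psi_{\tau\tau}=(k^2+f)\psi$, with $k=\kappa e^{-i\alpha}$ and $f=Ue^{-4i\varphi-2i\alpha}W_j$. The argument of $d/(d+1/j)$ lies in $[-\alpha,0]$. For nonzero $\kappa\in\Sigma$ this gives

$$
-4\varphi-\nu\le\arg f\le5\nu,\qquad
\pi-6\varphi-2\nu\le\arg k^2\le\pi-4\varphi-2\nu .
$$

Thus $1$, $f$ and $k^2$ all lie in $\Pi_\vartheta$ with $\vartheta=\pi-4\varphi-\nu$. Integration from the origin shows that $\bar\psi\psi_\tau\in\Pi_\vartheta$.

The number $k$ also lies in $\Pi_\vartheta$, at angular distance at least $\theta$ from its boundary. Hence

$$
r=\frac{k\psi-\psi_\tau}{k\psi+\psi_\tau}=\frac{\kappa\psi-\psi'}{\kappa\psi+\psi'}
$$

is bounded on the ray, uniformly in $j$ and $\kappa$.

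Fix a real $d_1>0$ in the disc. Fix also a point of the ray so close to the origin that the segment from it to $d_1$ has inclination in $(0,\varphi)$. On this segment the $W_j$ are uniformly bounded, and $\kappa$ times the direction of the segment has nonnegative real part.

If $\kappa\to\infty$ in $\Sigma$, Lemma 1 therefore bounds $r$ at $a+d_1$. The same argument at the other end bounds $1/r$ at a fixed point near $b$. This contradicts (R). So the roots in $\Sigma$ are bounded, and we may fix $j$ for which $W_j$ is silent on $K_-$ and active on $K_+$.

**Step 3: smoothing.** Approximate $W_j$ locally uniformly by functions $\widetilde W\in C_c^\infty(a,b)$ with $0\le\widetilde W\le W_j$. Since $W_j\le Cd^{\nu-2}$, Hardy's inequality gives, for every $\lambda>0$,

$$
\int\widetilde W|\psi|^2\le\lambda\|\psi'\|^2+C_\lambda\|\psi\|^2 .
$$

For $\kappa\in\Sigma$, the left side of (3) has modulus at least $\cos\beta\,(|\kappa|^2+\|\psi'\|^2)$. Taking $\lambda$ small bounds these roots uniformly. Thus some $\widetilde W$ is silent on $K_-$ and active on $K_+$.

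**Step 4: replacing the walls.** Let $V_0$ be a profile that is silent on $K_-$ and supported in $x<0$. Let $r$ be its reflection coefficient. On the whole line put

$$
V(x)=\widetilde W(x)+s^2V_0\big(s(x-a)\big)+s^2V_0\big(s(b-x)\big).
$$

For bounded $\kappa$ and large $s$, the solution $\psi_-$ can be normalized so that

$$
\psi(a)=\frac{1+r(\kappa/s)}{2\kappa},\qquad \psi'(a)=\frac{1-r(\kappa/s)}2 .
$$

These data are holomorphic at $\kappa=0$. As $s\to\infty$ they tend to $(0,1)$, locally uniformly in $\kappa$ and uniformly on $K$. The situation at $b$ is symmetric. Hence the Wronskians converge to a characteristic function of the cavity $\widetilde W$.

For $\xi\in K_-$, the estimate (8) and (R) bound the roots in $\Sigma$ independently of $s$. The persistence principle completes the proof. ∎

### 3.7. Emergence of a prescribed phase diagram

*Sufficiency in Theorem 1.* We work in the $\xi$-plane, where $\widehat K_-$ has connected complement. Let $\xi_0\in K_+$. The union of $\widehat K_-\cup\{\xi_0\}$ with its mirror image in the real axis also has connected complement.

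By Runge's theorem, some polynomial approximates $i$ on $\widehat K_-$, $-i$ at $\xi_0$, and the conjugate values on the mirror images. Averaging it with its reflection makes the coefficients real. Adding a small multiple of a higher power makes the leading coefficient positive. The resulting polynomial $R$ has $\operatorname{Im}R>0$ on $K_-$ and $\operatorname{Im}R<0$ on a compact neighborhood of $\xi_0$.

Lemma 3 supplies a profile that is silent on $K_-$. Proposition 6 then gives one that is, in addition, active on this neighborhood. Finitely many such neighborhoods cover $K_+$, and Lemma 4 combines the corresponding profiles. ∎

The condition $g\ge1/\sqrt3$ was used only through Lemma 3. The characterization in Theorem 1 therefore holds for every compact set $K_-$ on which at least one profile is silent.

## 4. Conclusion

We have studied how far the phase diagram of [3] extends to general landscapes on the line. For $A\le\sqrt3\,c$, the only restriction on compact sets of access and silence is that silence cannot enclose access. The ordering of the subliminal, preconscious and conscious regimes therefore depends on the shape of the well and does not follow from the evolution equation alone.

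For $A>\sqrt3\,c$, a further shape-independent law holds: no landscape stays silent over a range of depths whose ratio exceeds $1000/\sin^3\Delta$. The constant $\sqrt3$, which enters [3] as the endpoint of one phase boundary, is the exact limit of that law.

Two questions remain open. The exponents $1/6$ and $3$ in Theorem 2 do not match. The profiles in Theorem 1 also contain several wells on very different scales, and we do not know whether every landscape with a single minimum has monotone thresholds.

## References

[1] S. Dehaene, M. Kerszberg, J.-P. Changeux, A neuronal model of a global workspace in effortful cognitive tasks, Proc. Natl. Acad. Sci. USA 95 (1998) 14529–14534.

[2] S. Dehaene, J.-P. Changeux, L. Naccache, J. Sackur, C. Sergent, Conscious, preconscious, and subliminal processing: a testable taxonomy, Trends Cogn. Sci. 10 (2006) 204–211.

[3] V. Lubashevskiy, I. Lubashevsky, A non-Hermitian potential well formalism for conscious–preconscious–subliminal processing, arXiv:2607.08302 (2026).

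[4] V. Lubashevskiy, I. Lubashevsky, A quantum-analogue formalism for modeling supraliminal information processing, arXiv:2605.25214 (2026).

[5] B. Simon, The bound state of weakly coupled Schrödinger operators in one and two dimensions, Ann. Phys. 97 (1976) 279–288.

[6] J. Behrndt, M. Holzmann, P. Siegl, N. Weber, Weak coupling for Schrödinger operators with complex potentials, arXiv:2512.01941 (2025).

[7] A. A. Abramov, A. Aslanyan, E. B. Davies, Bounds on complex eigenvalues and resonances, J. Phys. A 34 (2001) 57–72.

[8] S. Bögli, Schrödinger operator with non-zero accumulation points of complex eigenvalues, Comm. Math. Phys. 352 (2017) 629–639.

[9] J.-C. Cuenin, Schrödinger operators with complex sparse potentials, arXiv:2102.12706 (2021).

[10] E. B. Davies, Pseudo-spectra, the harmonic oscillator and complex resonances, Proc. R. Soc. Lond. A 455 (1999) 585–599.

[11] L. S. Boulton, Non-self-adjoint harmonic oscillator, compact semigroups and pseudospectra, J. Operator Theory 47 (2002) 413–429.

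[12] E. Vesentini, On the subharmonicity of the spectral radius, Boll. Un. Mat. Ital. (4) 1 (1968) 427–429.

[13] W. Wasow, Asymptotic Expansions for Ordinary Differential Equations, Interscience, New York, 1965.
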